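# Synchronal algorithm and ordered algorithms for strict pseudo-contractions in Hilbert spaces: an exact criterion for linearly recurrent orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A common fixed point of finitely many strict pseudo-contractions can be sought by averaging their relaxations (the synchronal algorithm) or by applying them in a prescribed order. We compare these algorithms without a viscosity term. If the discrepancy of the order, measured with triangular weights, is bounded, then they converge strongly from all starting data for exactly the same families, and their halving times are comparable. For linearly recurrent orders this condition is also necessary. It holds for the cyclic order with equal weights, and for some orders whose ordinary discrepancy is unbounded. In contrast, the Rudin–Shapiro order and almost every random order fail to converge strongly on some family for which the synchronal algorithm always does.

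## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is a $k$-strict pseudo-contraction, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in H.\tag{1.1}$$

Throughout, $N\ge2$, each $T_i$ $(1\le i\le N)$ is a $k_i$-strict pseudo-contraction, and the set $C$ of common fixed points is nonempty. Fix $\beta_i\in(k_i,1)$ and weights $\lambda_i>0$ with $\sum_i\lambda_i=1$. Put $V_i=\beta_iI+(1-\beta_i)T_i$.

Acedo and Xu [1] proved weak convergence for iterations of the forms

$$y_{n+1}=Sy_n,\qquad S=\sum_{i=1}^N\lambda_iV_i,\tag{1.2}$$

and

$$x_{n+1}=V_{i_n}x_n,\tag{1.3}$$

with a cyclic order $(i_n)$. Strong convergence can fail for both [2–4].

Tian and Di [5] added a viscosity term and considered

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)W_nx_n,\tag{1.4}$$

where $f$ is a contraction and $G$ is Lipschitzian and strongly monotone. In their *synchronal* algorithm $W_n$ is an average as in (1.2), and in their *cyclic* algorithm $W_n=V_{i_n}$. By two separate arguments, with suitable $\alpha_n$, they obtained strong convergence to the same solution of a variational inequality over $C$.

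Are the two schemes interchangeable? The viscosity term hides the answer, because it forces strong convergence for every family. We therefore remove it and ask for which orders (1.3) converges strongly on the same families as (1.2), and at the same speed.

For projections onto subspaces, strong convergence holds for all orders with bounded gaps [6], and for a set of orders that is both of full measure and residual [7, 8]. It does not hold for all orders [9]. For averaged mappings, Bauschke, Noll and Phan [10] obtained convergence and rates under regularity assumptions. Direct comparisons of two processes are known for resolvent iterations and flows [11, 12], for square-summable explicit steps [13], and for cyclic compositions whose steps tend to zero [14]. Here the steps are fixed and no regularity is assumed.

In this paper we show that the relevant quantity is

$$Z_\ell(m)=\sum_{|j|<\ell}\Big(1-\frac{|j|}{\ell}\Big)(e_{i_{m+j}}-\lambda)\in\mathbb R^N,$$

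where $e_1,\dots,e_N$ is the standard basis.

- If $Z_\ell(m)$ is bounded, then (1.2) and (1.3) converge strongly, from every starting point and index, for the same families. Their halving times are comparable (Theorem 4.1).
- If the order is linearly recurrent and $Z_\ell(m)$ is unbounded, both conclusions fail (Theorem 5.3).

The negative result extends to other orders, including almost every random one. We do not obtain a necessary and sufficient condition for arbitrary orders.

The main step shows that oscillations of an orbit on different time scales point in almost orthogonal directions, although the mappings are nonlinear. It uses the Littlewood–Paley decomposition and Bony's paraproduct [15]. The quadratic accumulation of errors in Lemma 2.2 is familiar from estimates such as those of [16]. The chaining of planar rotations in Theorem 5.2 follows the idea of [2, 3, 17].

The following notation is used.

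1. $d(x)$ is the distance from $x$ to $C$, and $B_i=I-V_i$.
2. $V_v=\sum_iv_iV_i$ for a probability vector $v$.
3. For sequences on $\mathbb Z$, $(\nabla u)_t=u_t-u_{t+1}$, $(u,v)=\sum_t\langle u_t,v_t\rangle$, and $\|\cdot\|_p$ is the $\ell^p$ norm.

## 2. Preliminaries

**Definition 1.** A *control* is a sequence $w=(w_n)_{n\ge0}$ of probability vectors. Its *orbits* are the sequences $x_{n+1}=V_{w_n}x_n$, started at any index from any point. An *order* is a control with $w_n=e_{i_n}$, and the constant control $\lambda$ gives (1.2).

A control is *strongly convergent* for a family if all its orbits converge in norm to points of $C$.

Let $\Omega$ be $H$ or a closed ball centred in $C$, and let $\rho\ge0$. The *halving time* $\tau_w(\rho)$ is the least $n\ge1$, possibly infinite, such that $d(x_{m+n})\le d(x_m)/2$ for every $m$ and every orbit with $x_m\in\Omega$ and $d(x_m)\ge\rho$. We write $\tau_w$ when $\Omega=H$ and $\rho=0$.

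**Definition 2.** For dyadic $\ell=1,2,4,\dots$ and $m\ge\ell$, put

$$Z_\ell(m)=\sum_{|j|<\ell}(1-|j|/\ell)(w_{m+j}-\lambda).$$

The control is *balanced* with bound $M$ if $|Z_\ell(m)|_\infty\le M$ for all such $\ell,m$.

For $\Psi(t)=\sum_{0\le j<t}(t-j)(w_j-\lambda)$ we have $\ell Z_\ell(m)=\Psi(m+\ell)-2\Psi(m)+\Psi(m-\ell)$. Thus balance is Zygmund's smoothness condition for $\Psi$.

**Definition 3** (see [18]). An order is *linearly recurrent* if there is an integer $L_0$ such that each of its blocks of length $n$ occurs in each of its blocks of length $L_0n$. Periodic orders and letter-to-letter images of fixed points of primitive substitutions are examples.

**Lemma 2.1.** *Let $c=\min\{1,\min_i(\beta_i-k_i)/(1-\beta_i)\}$. Then*

$$2\langle B_ix-B_iy,x-y\rangle\ge(1+c)\|B_ix-B_iy\|^2.\tag{2.1}$$

*Every $V_v$ is nonexpansive. For $p\in C$ and $\pi_i(x)=\langle B_ix,x-p\rangle$,*

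$$\|V_vx-p\|^2\le\|x-p\|^2-c\sum_iv_i\max\{\pi_i(x),\|B_ix\|^2\}.\tag{2.2}$$

*Proof.* Expanding (1.1) gives (2.1). With $\Delta_i=B_ix-B_iy$, convexity gives

$$\|V_vx-V_vy\|^2\le\|x-y\|^2-\sum_iv_i\big(2\langle\Delta_i,x-y\rangle-\|\Delta_i\|^2\big).$$

Now use (2.1). □

In particular, an orbit converges strongly to a point of $C$ if and only if $d(x_n)\to0$.

**Lemma 2.2.** *Let $(i,\xi)$ be a random element of $\{1,\dots,N\}\times H$ with finitely many values, where $i$ has law $v$. For $x,\zeta\in H$,*

$$\|V_vx-(\zeta-\mathbb EB_i\xi)\|^2\le\|x-\zeta\|^2+c^{-1}\mathbb E\|\xi-\zeta\|^2.$$

*Proof.* Put $\Delta=B_ix-B_i\xi$. By (2.1),

$$\|x-\zeta-\mathbb E\Delta\|^2\le\|x-\zeta\|^2+\mathbb E\big(2\|\Delta\|\|\xi-\zeta\|-c\|\Delta\|^2\big).$$

Maximize over $\|\Delta\|$. □

**Lemma 2.3.** *Let $w,w'$ be controls with $|\sum_{t<n}(w_t-w'_t)|_\infty\le D$ for all $n$. Suppose one of them has all entries at least $a>0$, and put $h=\lceil D/a\rceil+1$. Their orbits from $x_0=x'_0$ satisfy*

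$$\|x_n-x'_n\|\le\frac{4h}{c}\big(\|x_0-p\|^2-\|x_{n+h}-p\|^2\big)^{1/2}\qquad(p\in C).$$

*Proof.* Let $t_i(k)=\sum_{0\le j<k}w_{j,i}$, and define $t'_i$ likewise. Put $\xi_i(\sigma)=x_k$ for $t_i(k)\le\sigma<t_i(k+1)$, and

$$\zeta_m=x_0-\sum_i\int_0^{t'_i(m)}B_i\xi_i(\sigma)\,d\sigma.$$

With $t_i$ in place of $t'_i$, this formula gives $x_m$. The choice of $h$ ensures that

$$t_i(m-h)\le t'_i(m)\le t'_i(m+1)\le t_i(m+h).$$

Let $E_k=\sum_iw_{k,i}\|B_ix_k\|^2$, with $E_k=0$ for $k<0$. If $\xi$ is $x_m$, or a value of $\xi_i$ on $[t'_i(m),t'_i(m+1))$, the Cauchy–Schwarz inequality gives

$$\|\xi-\zeta_m\|^2\le2h\sum_{m-h\le k<m+h}E_k.$$

These $N$ intervals have total length one. Applying Lemma 2.2 at each step gives $\|x'_n-\zeta_n\|^2\le4h^2c^{-1}\sum_{k<n+h}E_k$. Add the bound for $\|x_n-\zeta_n\|$ and use (2.2). □

We next fix some filters on $\mathbb Z$. Let $\omega:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $j\ge0$, let $P_j$ be the convolution with symbol $\omega(2^j\xi)$, $\xi\in[-\pi,\pi]$. For $j<0$, let $P_j=I$. For $j\ge-1$, put $Q_j=P_j-P_{j+1}$, and define $\tilde Q_j$ by dividing symbols in

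$$\tilde Q_j\nabla=2^{-j}Q_j.$$

We use the following standard facts.

- The kernels have $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(2^{-j/2})$.
- The symbols of $Q_j$ and $\tilde Q_j$ vanish outside $2^{-j-1}<|\xi|<2^{1-j}$.
- By Plancherel's theorem, $\sum_j(\|Q_ju\|_2^2+\|\tilde Q_ju\|_2^2)=O(\|u\|_2^2)$ for $u\in\ell^2(\mathbb Z;H)$.

Until the end of Section 4, constants in $\lesssim$ and the meaning of "large $r$" depend only on $N,c,\lambda,M$.

**Lemma 2.4.** *Let $w$ be balanced. Put $s_0=0$ and $s_t=-s_{-t}=w_t-\lambda$ for $t\ge1$. Then*

$$\|P_js\|_\infty\lesssim2^{-j}.\tag{2.3}$$

*For large $r$, $w^r=\lambda+P_rs$ consists of probability vectors with $w^r_{t,i}\ge\lambda_i/2$. The partial sums of $w-w^r$ are $\lesssim r$.*

*Proof.* By successive bisection, $\Psi$ is within $M\ell/2$ of its chord on every interval of dyadic length $\ell$ in $[0,\infty)$. Extend $\Psi$ as an odd function. It is then within $M\ell/2$ of a linear function on $[-\ell,\ell]$. Hence

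$$|\Psi(t+h)-2\Psi(t)+\Psi(t-h)|_\infty\le8M|h|\qquad(t,h\in\mathbb Z).$$

The second difference of $\Psi$ is $s$. The second difference $q$ of the kernel of $P_j$ is even, has sum zero, and satisfies $\sum_h|h||q(h)|\lesssim2^{-j}$. So (2.3) follows from

$$(P_js)_t=\tfrac12\sum_hq(h)\big(\Psi(t+h)-2\Psi(t)+\Psi(t-h)\big).$$

The coordinates of $P_rs$ have sum zero, which gives the claim about $w^r$. Finally,

$$s-P_rs=\nabla\sum_{-1\le j<r}2^j\tilde Q_jP_{j-1}s,$$

and each summand is uniformly bounded by (2.3). □

## 3. Synchronal algorithm with slowly varying weights

**Theorem 3.1.** *Let $w$ be balanced, let $r$ be large, and suppose $0\in C$. Let $x$ and $y$ be the orbits of $w^r$ and $\lambda$ from a point $x_0=y_0$ of norm at most one. Fix $n$ and put $D_x=\|x_0\|^2-\|x_{n+1}\|^2$ and $D_y=\|y_0\|^2-\|y_{n+1}\|^2$. Then*

$$\|x_n-y_n\|^2\lesssim\sqrt{D_xD_y}+2^{-r/2}.\tag{3.1}$$

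*Proof.* Replace $x_t,y_t$ by $0$ for $t\notin[0,n]$. Call any translate of either sequence a *piece*. A piece $u$ satisfies $\|u_t\|\le1$ and

$$\nabla u=\sum_iw^u_iB_iu+J^u,\qquad w^u=\lambda+s^u.\tag{3.2}$$

Here $s^u$ is zero or a translate of $P_rs$, and $J^u$ has at most two nonzero terms, each of norm at most one.

Take $p=0$ and put $E_u=\sum_{i,t}\pi_i(u_t)$. Lemma 2.1 gives $E_x\lesssim D_x\le1$, $E_y\lesssim D_y\le1$ and $\|B_iu\|_2^2\le2E_u$. For pieces $u,v$, define

$$\sigma_i(u,v)_t=\langle B_iu_t,v_t\rangle+\langle u_t,B_iv_t\rangle,\qquad\Lambda_i(u,v)=\sum_t(P_rs)_{t,i}\langle B_iu_t,v_t\rangle.$$

Let $\sigma_*$ and $\Lambda_*$ be the suprema of $\|\sigma_i(u,v)\|_1$ and $|\Lambda_i(u,v)|$ over all $i,u,v$. They are finite because $n$ is fixed.

Suppose $\mathcal A,\mathcal B$ are compositions of boundedly many convolutions with $\ell^1$-bounded kernels and multiplications by scalar sequences bounded by one. Expanding in translates of $u$ and $v$ gives

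$$\big\|\langle\mathcal AB_iu,\mathcal Bv\rangle+\langle\mathcal Au,\mathcal BB_iv\rangle\big\|_1\lesssim\sigma_*.\tag{3.3}$$

**Step 1.** $\sigma_*\lesssim1+\Lambda_*$.

Insert (3.2) into the identity $(\nabla u,v)+(u,\nabla v)=(\nabla u,\nabla v)$. Since $\|\nabla u\|_2,\|\nabla v\|_2\lesssim1$, we get

$$\Big|\sum_{i,t}\lambda_i\sigma_i(u,v)_t\Big|\lesssim1+\Lambda_*.$$

Monotonicity of $B_i$ gives $\sigma_i\le\pi_i(u)+\pi_i(v)$. Hence $|\sigma_i|\le2\pi_i(u)+2\pi_i(v)-\sigma_i$. Summing proves the claim.

**Step 2.** Let $\Gamma(u)$ be the supremum of $\|\sum_{j\ge-1}m_jQ_ju\|_2$ over real sequences $m_j$ with $\|m_j\|_\infty\le2^{-\max(j,r)}$. Then

$$\Gamma(u)\lesssim\sqrt{E_u}+2^{-r/2}(1+\sigma_*).\tag{3.4}$$

Put $u^j=2^{-j}Q_ju=\tilde Q_j\nabla u$ and $g=\sum_iw_i^uB_iu$. By (3.2),

$$\|u^j\|_2\lesssim\|\tilde Q_jg\|_2+2^{-j/2},\qquad\sum_j\|\tilde Q_jg\|_2^2\lesssim E_u.\tag{3.5}$$

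So the terms with $j<r$ contribute at most $\sum_{j<r}2^{j-r}\|u^j\|_2\lesssim\sqrt{E_u}+2^{-r/2}$.

It remains to bound $\Gamma'=\sup\|\sum_{j\ge r}\mu_ju^j\|_2$ over real sequences with $\|\mu_j\|_\infty\le1$. This supremum is finite since $u\in\ell^2$. Put

$$L_j=I-P_{j+2},\qquad h_j=2^{-j}\|L_ju\|_2\le\sum_{l\le j+1}2^{l-j}\|u^l\|_2.$$

By (3.5) and Young's inequality,

$$\sum_{j\ge r}\big(\|u^j\|_2^2+h_j^2\big)\lesssim E_u+2^{-r}.\tag{3.6}$$

Since $\tilde Q_jP_{j+2}=0$, we can write $u^j=\sum_i\tilde Q_j(w^u_iL_jB_iu)+\eta^j$, where

$$\eta^j=\sum_i\tilde Q_j(s_i^uP_{j+2}B_iu)+\tilde Q_jJ^u.$$

The frequency supports allow us to replace $s^u_i$ by $P_{j-2}s^u_i$ in this formula. Hence $\|\eta^j\|_2\lesssim2^{-j/2}$ by (2.3).

For $r\le j<k$, apply (3.3) with $\mathcal A=\tilde Q_jw_i^uL_j$ and $\mathcal B=Q_k$. This moves $B_i$ from the finer scale to the coarser one and gives

$$\|\langle u^j-\eta^j,u^k\rangle\|_1\lesssim2^{-k}\sigma_*+2^{j-k}h_j\sum_i\|Q_kB_iu\|_2.$$

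By (3.6) and Young's inequality, the sum over $r\le j<k$ is $\lesssim E_u+2^{-r}(1+\sigma_*)$.

Now expand $\|\sum\mu_ju^j\|_2^2$. The diagonal is bounded by (3.6). The remaining terms $2(\mu_j\eta^j,\sum_{k>j}\mu_ku^k)$ have sum $\lesssim2^{-r/2}\Gamma'$. Thus

$$\Gamma'^2\lesssim E_u+2^{-r}(1+\sigma_*)+2^{-r/2}\Gamma',$$

and (3.4) follows.

**Step 3.** $|\Lambda_i(u,v)|\lesssim\sqrt{E_uE_v}+2^{-r/2}$.

Put $a=B_iu$ and $b=B_iv$. Telescoping gives, with convergence in $\ell^1$,

$$\langle a,v\rangle=\sum_{j\ge-1}\big(\langle P_ja,Q_jv\rangle+\langle Q_ja,P_{j+1}v\rangle\big).$$

The $j$th term is fixed by $P_{j-2}$. When summing it against $(P_rs)_i$, we may therefore use $m_j=P_{j-2}(P_rs)_i$ instead. By (2.3), $\|m_j\|_\infty\lesssim2^{-\max(j,r)}$. Applying (3.3) to the second inner product, we obtain

$$\Lambda_i(u,v)=\sum_j(P_ja,m_jQ_jv)-\sum_j(P_{j+1}b,m_jQ_ju)+O(r2^{-r}\sigma_*).$$

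The sequence $m_jQ_jv$ is fixed by $P_{j-4}$, so the first sum equals

$$\Big(a,\sum_jm_jQ_jv\Big)+\sum_j\big((P_j-P_{j-4})a,m_jQ_jv\big).$$

Averaging over signs shows that $\sum_j\|m_jQ_jv\|_2^2\lesssim\Gamma(v)^2$. Hence the first sum has absolute value $\lesssim\|a\|_2\Gamma(v)$. In the same way the second has absolute value $\lesssim\|b\|_2\Gamma(u)$. By (3.4),

$$|\Lambda_i(u,v)|\lesssim\sqrt{E_uE_v}+2^{-r/2}(1+\sigma_*).$$

Step 1 now gives $\sigma_*\lesssim1+2^{-r/2}\sigma_*$. Thus $\sigma_*\lesssim1$ for large $r$, and the claim follows.

**Step 4.** Proof of (3.1).

For $0\le t<n$,

$$x_{t+1}-y_{t+1}=Sx_t-Sy_t-\sum_i(P_rs)_{t,i}B_ix_t.$$

Square this identity. Nonexpansiveness of $S$ and (2.3) give

$$\|x_{t+1}-y_{t+1}\|^2\le\|x_t-y_t\|^2+2\sum_i(P_rs)_{t,i}\langle B_ix_t,y_t\rangle+O(2^{-r})\sum_i\big(\pi_i(x_t)+\pi_i(y_t)\big).$$

Summing, $\|x_n-y_n\|^2\le2\sum_i\Lambda_i(x,y)+O(2^{-r})$. Apply Step 3. □

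## 4. Cyclic algorithm and balanced controls

**Theorem 4.1.** *Let $w$ be balanced with bound $M$. Then the following hold.*

*(4.1a) For every $\varepsilon>0$ there are $\delta\in(0,1)$ and $h\in\mathbb N$, depending only on $\varepsilon,N,c,\lambda,M$, with this property. Let $x,y$ be orbits of $w,\lambda$ with $x_m=y_m$, let $p\in C$, $R\ge\|x_m-p\|$ and $n\ge m$. If*

$$\|u_m-p\|^2-\|u_{n+h}-p\|^2\le\delta R^2$$

*for $u=x$ or for $u=y$, then $\|x_n-y_n\|\le\varepsilon R$.*

*(4.1b) The control $w$ is strongly convergent if and only if the synchronal algorithm is.*

*(4.1c) For all $\Omega$ and $\rho\ge0$, we have $\tau_w(2\rho)\le K\tau_\lambda(\rho)$ and $\tau_\lambda(2\rho)\le K\tau_w(\rho)$, where $K$ depends only on $N,c,\lambda,M$.*

*Proof.* **Step 1.** Proof of (4.1a).

Tails of $w$ are balanced with the same bound. After translating and rescaling, we may assume $m=0$, $p=0$ and $R=1$. Let $\tilde x$ be the orbit of $w^r$ from $x_0$. By Lemma 2.4, Lemma 2.3 applies to $w$ and $w^r$, in either order, with some $h_r\lesssim r$. Take $h=h_r+1$ and $\delta=2^{-r}$.

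If $u=x$, Lemma 2.3 gives $\|x_t-\tilde x_t\|\lesssim r2^{-r/2}$ for $t\le n+1$. Hence $D_{\tilde x}\lesssim r2^{-r/2}$, and Theorem 3.1 gives $\|\tilde x_n-y_n\|\lesssim r2^{-r/8}$.

If $u=y$, Theorem 3.1 gives $\|\tilde x_t-y_t\|\lesssim2^{-r/4}$ for $t\le n+h_r$. Hence $\|\tilde x_0\|^2-\|\tilde x_{n+h_r}\|^2\lesssim2^{-r/4}$, and Lemma 2.3 gives $\|x_n-\tilde x_n\|\lesssim r2^{-r/8}$.

In both cases $\|x_n-y_n\|\lesssim r2^{-r/8}$. Choose $r$ sufficiently large in terms of $\varepsilon$.

**Step 2.** Proof of (4.1b).

Suppose one control is strongly convergent, and let $u$ be an orbit of the other. Fix $p\in C$ and put $R=\sup_n\|u_n-p\|$. Since $\|u_n-p\|$ is nonincreasing, the hypothesis of (4.1a) holds for some $m$ and all $n\ge m$. Comparing $u$ with the convergent orbit started at $u_m$ gives $\lim d(u_n)\le\varepsilon R$. Let $\varepsilon\to0$.

**Step 3.** Proof of (4.1c).

Let $n<\infty$ be the halving time of one control at level $\rho$. Let $u$ be an orbit of the other with $u_m\in\Omega$ and $R=d(u_m)\ge\rho$. Apply (4.1a) with $\varepsilon=1/4$ and with $p$ the nearest point of $C$ to $u_m$. Then

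$$d(u_{m+n})\le3R/4\qquad\text{or}\qquad d(u_{m+n+h})\le\sqrt{1-\delta}\,R.$$

Thus every $n+h\le(1+h)n$ steps reduce the distance by a fixed factor, as long as it is at least $\rho$. A bounded number of such blocks halves any distance that is at least $2\rho$. □

## 5. Unbalanced controls

**Definition 4.** A control is *persistently unbalanced* if there are an index $i_0$ and a sequence of triples $(\ell,L,A)$ with the following properties. The number $\ell$ is dyadic, $L\ge2$ is an integer, $A\le\ell$, and $\log A/\log L\to\infty$. Moreover, writing $z_h$ for the $i_0$th coordinate of $Z_h$:

(U1) $|z_h(m)|\le LA$ for all dyadic $h\le\ell$ and $h\le m\le\ell^2$;

(U2) every interval of length $L\ell$ in $[\ell,\ell^2]$ contains an $m$ with $|z_\ell(m)|\ge A$.

**Theorem 5.1.** *Let $w$ be persistently unbalanced, $K\in\mathbb N$ and $\varepsilon\in(0,1/2)$. There are linear firmly nonexpansive mappings $V_1,\dots,V_N$ on a Euclidean space $X$, a unit vector $\varphi$ and an integer $n\ge1/\varepsilon$ such that:*

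*(5.1a) $\|S^n\|\le1/6$;*

*(5.1b) the orbit of $w$ from $x_0=\varphi$ satisfies $\|x_{Kn}\|\ge1-\varepsilon$;*

*(5.1c) $\|\varphi-V_i\varphi\|\le\varepsilon$, and $\langle V\varphi,\varphi\rangle\ge0$ for every product $V$ of mappings $V_v$.*

*In particular $C=\{0\}$ and $\tau_w>K\tau_\lambda$.*

*Proof.* We move a wave packet along a line. The imbalance of $w$ rotates its phase, and checkpoints absorb whatever has not rotated.

Take $(\ell,L,A)$ far out in its sequence. Write $a\preceq b$ if $a\le C_1L^{C_1}b$, where $C_1$ depends only on $K,\varepsilon$. Every nonnegative quantity that is $\preceq1/A$ tends to zero along the sequence.

**Step 1.** A smooth test function detects the imbalance.

Put $\kappa_i=\mathbf 1_{i=i_0}-\lambda_{i_0}$ and $g_t=\frac12\sum_i(w_{2t,i}+w_{2t+1,i})\kappa_i$. Define

$$Y_h(m)=\sum_{|j|<h}(1-|j|/h)g_{m+j},\qquad Y=Y_{\ell/2}.$$

We have $|Y_h(m)-z_{2h}(2m)/2|\le1$ and $|z_\ell(m+1)-z_\ell(m)|\le2$. So on $[\ell,\ell^2/2]$ we have $|Y_h|\le LA$ for dyadic $h\le\ell/2$, and every interval of length $L\ell$ contains an $m$ with $|Y(m)|\ge A/3$. Call such an $m$ *good*. Only centres in this range are used below.

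Let $\Psi_g$ be the second primitive of $g$, and put $\partial_h\Psi_g(t)=(\Psi_g(t+h)-\Psi_g(t))/h$. Then

$$\partial_{2h}\Psi_g(t)-\partial_h\Psi_g(t)=Y_h(t+h)/2.$$

For $h=2^{-J}\ell/2$ this gives $|\partial_h\Psi_g-\partial_{\ell/2}\Psi_g|\le JLA/2$. Taking second differences with step $\ell/2$,

$$|Y(m+h)-Y(m)|\le(2J+2)2^{-J}LA.$$

By binary expansion, there is a dyadic $h$ with $\ell/h\preceq1$ such that $|Y(m+j)-Y(m)|\le A/6$ for $0\le j<h$. Put

$$\Phi(m)=\frac1h\sum_{0\le j<h}Y(m+j)=\sum_t\chi(t-m)g_t.$$

Here $0\le\chi\le1$, the support of $\chi$ lies in $(-\ell,\ell)$, and its total variation is at most $2$. We have

$$|\Phi(m+1)-\Phi(m)|\preceq A/\ell,\qquad|\Phi(m)|\ge A/6\ \text{ for good }m.\tag{5.1}$$

**Step 2.** Construction, and proof of (5.1a).

Put $\nu=\lceil\ell/A\rceil$, $b=(L+4)\nu\ell$, $n=8b$ and $T=4Kb+\ell$. Then $T\preceq\ell^2/A$. Starting with $m_0=0$, choose good points $m_1,m_2,\dots$ with consecutive gaps in $[3\ell,(L+3)\ell]$ until $T$ is passed. Define

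$$\theta(j)=\sum_{l\ge1}\frac{\pi\,\chi(j-m_l)}{2\nu\Phi(m_l)}.$$

The bumps have disjoint supports, and $|\theta|\le10/\ell$. The sites $m_\nu+\ell,\ m_{2\nu}+\ell,\dots$ are the *checkpoints*. Their number is $\preceq1$.

Let $X=\mathbb C^{\{0,\dots,T\}}$, regarded as a real space. Put $(U_ix)(0)=0$ and, for $0\le j<T$,

$$(U_ix)(j+1)=\begin{cases}\operatorname{Im}x(j),&j\text{ a checkpoint},\\[1mm]\dfrac{1+\mathrm i\,\theta(j)\kappa_i}{\sqrt{1+\theta(j)^2}}\,x(j),&\text{otherwise}.\end{cases}$$

Then $\|U_i\|\le1$, so $V_i=(I+U_i)/2$ is firmly nonexpansive.

Since $\sum_i\lambda_i\kappa_i=0$, the multipliers of $\bar U=\sum_i\lambda_iU_i$ are real. An entry is real after one checkpoint and zero after the next. Hence $\bar U^{2b}=0$. The binomial expansion of $S^n=2^{-n}(I+\bar U)^n$ and Chebyshev's inequality give $\|S^n\|\le1/(2b)\le1/6$.

**Step 3.** An approximate orbit keeps its norm.

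Let $\varphi$ be a normalized nonnegative triangular function on $[0,q]$, vanishing at both ends, where $q\le\ell$ will be chosen shortly. Put $\xi_0=\varphi$ and

$$\xi_{t+1}=\tfrac12\sum_i(w_{2t,i}+w_{2t+1,i})U_i\xi_t.$$

Then $\xi_t(j)=\varphi(j-t)\zeta(j-t,j)$. Here $\zeta(\sigma,j)$ is the value reached at site $j$ by an entry equal to $1$ that starts at site $\sigma\in[0,q]$.

At an ordinary site, the logarithm of its multiplier is

$$\mathrm i\,\theta(j)g_{j-\sigma}+\psi(\theta(j),g_{j-\sigma}),\qquad\psi(0,g)=0,\quad\partial_\theta\psi=O(|\theta|).$$

By (5.1), the sum of these logarithms over the $\nu$ bumps preceding a checkpoint is

$$\frac{\mathrm i\pi}{2\nu}\sum_l\frac{\Phi(m_l-\sigma)}{\Phi(m_l)}+O(\nu/\ell)=\frac{\mathrm i\pi}2+\eta,\qquad|\eta|\preceq\frac q\ell+\frac1A.$$

We can therefore choose $q$ with $\ell/q\preceq1$ so that $|\zeta|\ge1-\varepsilon/2$ throughout. Thus $\|\xi_{Kn/2}\|\ge1-\varepsilon/2$.

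On the sites $0,\dots,q$, every $U_i$ is the ordinary shift. This gives the positivity in (5.1c), and also $\|\varphi-V_i\varphi\|=O(1/q)\le\varepsilon$.

**Step 4.** Proof of (5.1b).

Compare the entries starting at $\sigma$ and $\sigma+1$. From the last checkpoint (or the start) up to a common site, their sums of logarithms differ by three contributions.

- Complete bumps contribute $\preceq1/\ell$ to the linear terms, by (5.1).
- An incomplete bump contributes $O(1/\ell)$, by summation by parts.
- The terms $\psi$ contribute $O(\nu/\ell^2)$, again by summation by parts.

All multipliers and checkpoint maps are nonexpansive. Hence $|\zeta(\sigma+1,j)-\zeta(\sigma,j)|\preceq1/\ell$, and so $\|\xi_{t+1}-\xi_t\|\preceq1/\ell$. Since $\|U_i-U_{i'}\|=O(1/\ell)$, we get $\|B_i\xi_t\|\preceq1/\ell$ for every $i$.

Put $\xi'_t=V_{w_{2t}}\xi_t$, so that $\xi_{t+1}=\xi'_t-\sum_iw_{2t+1,i}B_i\xi_t$. Nonexpansiveness and Lemma 2.2 with $c=1$ give

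$$\|x_{2t+2}-\xi_{t+1}\|^2\le\|x_{2t}-\xi_t\|^2+\|\xi_t-\xi'_t\|^2.$$

Therefore $\|x_{Kn}-\xi_{Kn/2}\|^2\preceq T/\ell^2\preceq1/A$, which proves (5.1b). □

**Theorem 5.2.** *Let $w$ be persistently unbalanced. There are nonexpansive mappings $T_1,\dots,T_N$ on a separable Hilbert space, with $C=\{0\}$ and $\beta_i=1/3$, for which the synchronal algorithm is strongly convergent but an orbit of $w$ started at index $0$ does not converge in norm.*

*Proof.* **Step 1.** Construction.

Fix a small $\delta>0$. Apply Theorem 5.1 repeatedly with $K=41$ to obtain $X_k,V_i^k,S_k,\varphi_k,n_k$ for $k\ge1$. Choose the tolerances successively so that

$$\varepsilon_k\big(1+40(n_1+\dots+n_{k-1})\big)\le2^{-k}\delta.\tag{5.2}$$

Put $\theta_k=1/(12n_k)\le\varepsilon_k$, $X_0=\{0\}$, $\theta_0=0$ and $H=\bigoplus_kX_k$.

Identify $X_k\oplus\mathbb R\varphi_{k+1}$ with $X_k\times\mathbb R$. Let $J_k$ be the resolvent of the maximal monotone operator associated with the saddle function $\theta_ks\|x\|$ on $X_k\times[0,\infty)$ (see [19]). It is firmly nonexpansive. If $J_k(x,s)=(x',s')$, then $x'$ is a nonnegative multiple of $x$, and

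$$\|x'\|=(\|x\|-\theta_ks')_+,\qquad s'=(s+\theta_k\|x'\|)_+.\tag{5.3}$$

Let $W_{\rm odd}$ apply $J_k$ for all odd $k$ and leave the orthogonal complement of their domains fixed. Define $W_{\rm even}$ likewise. Put

$$W=\tfrac12(W_{\rm odd}+W_{\rm even}),\qquad V_i=\Big(\bigoplus_kV_i^k\Big)W.$$

A composition of two firmly nonexpansive mappings is $2/3$-averaged. Hence $V_i=\frac13I+\frac23T_i$ with $T_i$ nonexpansive, and $T_i0=0$.

**Step 2.** Every synchronal orbit tends to $0$.

Let $y_t^k$ be its component in $X_k$. Let $\Pi$ be the projection onto the half-space $\{x\in X_k:\langle x,\varphi_k\rangle\ge0\}$. By (5.3), there are $\varrho_t\in[0,1]$ such that

$$\|y^k_{t+1}-F_ty^k_t\|\le\theta_{k-1}\|y_t^{k-1}\|,\qquad F_t=\tfrac12S_k(\varrho_tI+\Pi).$$

Regard these $\varrho_t$ as fixed. Each $F_t$ is then nonexpansive and fixes $0$.

Any $n_k$ consecutive maps $F_t$ send $x$ to $aS_k^{n_k}x+\psi$, where $0\le a\le1$ and $\psi$ lies in the convex cone generated by the vectors $S_k^j\varphi_k$. In particular $\|\psi\|\le2\|x\|$. By (5.1c), each $F_t$ acts on this cone as a multiple of $S_k$ with factor in $[0,1]$. So after $n_k$ further maps the norm is at most $\|x\|/6+\|\psi\|/6\le\|x\|/2$.

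Put $I_k=\theta_{k-1}\sum_t\|y_t^{k-1}\|$, so that $I_1=0$. Summing over blocks of length $2n_k$ gives

$$\sup_t\|y_t^k\|\le\|y_0^k\|+I_k,\qquad\sum_t\|y_t^k\|\le6n_k(\|y_0^k\|+I_k).$$

Thus $I_{k+1}\le(\|y_0^k\|+I_k)/2$, and $(I_k)\in\ell^2$. Each component tends to zero, so $y_t\to0$ by dominated convergence. In particular $C=\{0\}$.

**Step 3.** The orbit of $w$ from $x_0=\varphi_1$ does not converge.

Represent $(x,s)\in X_k\times[0,\infty)$ by $\|x\|+\mathrm is$. By (5.3), while $\|x\|\ge\theta_ks$, the mapping $(I+J_k)/2$ acts as multiplication by

$$\tfrac12\big(1+(1-\mathrm i\theta_k)^{-1}\big)=1+\mathrm i\theta_k/2+O(\theta_k^2).$$

It therefore takes $1$ to within $O(\theta_k)$ of $\mathrm i$ in some number $l_k\le40n_k$ of steps. Put $t_k=l_1+\dots+l_{k-1}$. By (5.2), $t_k\le n_k$.

Consider the linear $w$-orbit in $X_k$ started from $\varphi_k$ at index $t_k$. By (5.1c), it is within $t_k\varepsilon_k$ of the one started at index $0$. Its norm is therefore at least $1-2^{-k}\delta$ up to index $t_{k+1}$.

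Now start from $\varphi_k$ at index $t_k$, and at each step apply $(I+J_k)/2$ followed by $V^k_{w_t}$ on $X_k$. The $X_k$ component remains a nonnegative multiple of that linear orbit. The linear maps perturb the planar motion by $O(2^{-k}\delta)$ in total. So this model orbit ends within $O(2^{-k}\delta)$ of $\varphi_{k+1}$.

Along the model orbit, $J_{k-1}$ is inactive by (5.1c). The mappings $J_{k+1}$ and $V_{w_t}^{k+1}$ cause an error of at most $2\varepsilon_{k+1}$ per step. By (5.2) and nonexpansiveness, the true iteration also takes $\varphi_k$ to within $O(2^{-k}\delta)$ of $\varphi_{k+1}$.

For small $\delta$, summing these errors gives $\|x_{t_k}-\varphi_k\|\le1/4$ for all $k$. Since the $\varphi_k$ are orthonormal, $(x_t)$ does not converge. □

**Theorem 5.3.** *For a linearly recurrent order $w$, the following are equivalent.*

*(5.3a) $w$ is balanced.*

*(5.3b) For every family, $w$ is strongly convergent if and only if the synchronal algorithm is.*

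*(5.3c) For every family, strong convergence of the synchronal algorithm implies that of $w$.*

*(5.3d) For each $c\in(0,1]$ there is $K$ such that $\tau_w\le K\tau_\lambda$ for every family satisfying (2.1).*

*Proof.* By Theorem 4.1, (5.3a) implies the other statements.

If (5.3a) fails, some coordinate $z$ of $Z$ is unbounded. Put $A(\ell)=\max_m|z_\ell(m)|\le\ell$, and take the dyadic $\ell$ at which $A(\ell)$ sets a new record. Then $A(\ell)\to\infty$ and (U1) holds. Since $z_\ell(m)$ depends on a block of length less than $2\ell$, linear recurrence gives (U2) with $L=2L_0$. Theorems 5.1 and 5.2 show that the other statements fail. □

Triangular weights are averages of indicators of intervals, so bounded partial sums of $w-\lambda$ imply balance. Taking $\lambda_i=1/N$ in Theorem 4.1, we get:

**Corollary 1.** *The cyclic algorithm, and every order that concatenates permutations of $1,\dots,N$, is strongly convergent if and only if the iteration of $N^{-1}\sum_iV_i$ is. Their halving times satisfy (4.1c).*

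Taking $N=2$ in Theorem 5.3, we get:

**Corollary 2.** *The period-doubling order satisfies (5.3a)–(5.3d) for $\lambda=(2/3,1/3)$, although the partial sums of $w-\lambda$ are unbounded. The Rudin–Shapiro order, which has bounded gaps, satisfies them for no $\lambda$.*

*Proof.* Both orders come from primitive substitutions.

In the first, $i_n=1$ exactly when the exponent of $2$ in $n+1$ is even. Apart from the indices with $\ell\mid n+1$, this order has period $\ell$. The triangular weights give mass exactly one to each residue class modulo $\ell$. Thus the first coordinate of $Z_\ell(m)$ varies by at most one as $m$ varies. Its mean is zero, so $|Z_\ell(m)|_\infty\le1$. On the other hand, the first $m=(4^j-1)/3$ letters contain $\sum_l(-1)^l\lfloor m/2^l\rfloor=(2m+j)/3$ ones.

The Rudin–Shapiro sequence of signs has mean zero and vanishing autocorrelations at nonzero lags (see [20]). Hence, for every $\lambda$, the mean square of $Z_\ell$ is at least a constant multiple of $\ell$. □

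For random orders the two quantifiers cannot be exchanged.

**Corollary 3.** *Let the $i_n$ be independent with law $\lambda$.*

*(i) For each family whose synchronal algorithm is strongly convergent, and each $x_0$, the iteration (1.3) converges strongly almost surely.*

*(ii) For almost every order there are such a family and an $x_0$ for which (1.3) does not converge strongly.*

*Proof.* (i) Conditioning on the past at each step gives

$$\mathbb E\|x_{m+j}-S^jx_m\|^2\le\sum_{n\ge m}\mathbb E\sum_i\lambda_i\|B_ix_n\|^2.$$

By (2.2), the right side tends to zero as $m\to\infty$. Since $d(S^jx_m)\to0$ as $j\to\infty$, the nonincreasing sequence $d(x_n)$ tends to zero almost surely.

(ii) Take $i_0=1$, $A=\sqrt\ell$ and $L=\lceil\log^2\ell\rceil$. Hoeffding's inequality bounds the probability that (U1) fails by a summable sequence over dyadic $\ell$. By the central limit theorem, $\mathbb P(|z_\ell(m)|\ge A)\ge p_0>0$ for large $\ell$. Sums with disjoint supports are independent, so (U2) fails with probability at most $\ell^2(1-p_0)^{L/2}$. Apply the Borel–Cantelli lemma and Theorem 5.2. □

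Finally we return to (1.4).

**Corollary 4.** *Let $w$ be balanced, let $f,G$ be Lipschitzian, and let $\alpha_n\ge0$ be summable. Then all orbits of (1.4) with $W_n=V_{w_n}$, from every point and index, converge strongly to points of $C$ if and only if the same holds with $W_n=S$.*

*Proof.* The discrete Gronwall inequality bounds the orbits of (1.4) from any bounded set, uniformly in the starting index. On bounded sets, a step of (1.4) differs from $W_n$ by $O(\alpha_n)$. Hence orbits with and without the viscosity term, started together at index $m$, stay within $O(\sum_{n\ge m}\alpha_n)$ of each other. The claim follows from (4.1b). □

## References

1. Acedo, GL, Xu, HK: Iterative methods for strict pseudo-contractions in Hilbert spaces. Nonlinear Anal. 67 (2007)
2. Genel, A, Lindenstrauss, J: An example concerning fixed points. Israel J. Math. 22 (1975)
3. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. 57 (2004)
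4. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. 56 (2004)
5. Tian, M, Di, L: Synchronal algorithm and cyclic algorithm for fixed point problems and variational inequality problems in Hilbert spaces. Fixed Point Theory Appl. 2011, 21 (2011)
6. Sakai, M: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. 59 (1995)
7. Melo, ÍDL, da Cruz Neto, JX, de Brito, JMM: Strong convergence of alternating projections. J. Optim. Theory Appl. 194 (2022)
8. Thimm, DK: Most iterations of projections converge. arXiv:2311.04663
9. Kopecká, E, Müller, V: A product of three projections. Studia Math. 223 (2014)
10. Bauschke, HH, Noll, D, Phan, HM: Linear and strong convergence of algorithms involving averaged nonexpansive operators. arXiv:1402.5460
11. Passty, GB: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. 7 (1981)
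12. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29 (1991)
13. Contreras, A, Peypouquet, J: Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations. J. Optim. Theory Appl. 182 (2019)
14. Baillon, JB, Combettes, PL, Cominetti, R: Asymptotic behavior of compositions of under-relaxed nonexpansive operators. arXiv:1304.7078
15. Bony, JM: Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. Ann. Sci. École Norm. Sup. 14 (1981)
16. Nochetto, RH, Savaré, G: Nonlinear evolution governed by accretive operators in Banach spaces: error control and applications. Math. Models Methods Appl. Sci. 16 (2006)
17. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. 28 (1978)
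18. Durand, F, Host, B, Skau, C: Substitutional dynamical systems, Bratteli diagrams and dimension groups. Ergodic Theory Dynam. Systems 19 (1999)
19. Rockafellar, RT: Monotone operators associated with saddle-functions and minimax problems. Proc. Sympos. Pure Math. 18, Part 1 (1970)
20. Queffélec, M: Substitution Dynamical Systems – Spectral Analysis. Lecture Notes in Mathematics 1294, Springer (1987)
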